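# Polylogarithmically Many Channels Approach the Minimum Blind Sampling Rate at Fixed Occupancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-coset sampler (MCS) can recover every signal with $N$ unknown bands of equal width at the minimum blind rate, which is twice the occupied bandwidth. However, it needs at least $2N$ channels to work below the Nyquist rate at all. In this paper, we let the channels run at different uniform rates and study how far this count can be lowered. We fix the spectral occupancy below $1/2$ and let $N\to\infty$. With a time-invariant filter in each channel, $p_0=\ln N/\ln\ln N$ channels is a sharp threshold for stable sub-Nyquist sampling. For $p$ channels, with $p$ between $p_0$ and any fixed power of $\ln N$, the least excess over the minimum rate is $\Theta(p_0/p)$ times the Nyquist rate. With delays only, $O(\ln^2N/(\varepsilon\ln\ln N))$ channels reach $1+\varepsilon$ times the minimum rate for each fixed $\varepsilon>0$, and more than $\log_2(2N)$ are needed to go below the Nyquist rate. In contrast, at occupancy at most $1/4$, the minimum rate itself requires $2N$ channels even with filters. Our constructions are existence results, without estimates of the stability constant or a fast decoder.**

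***Index Terms*—Multi-coset sampling, multi-rate sampling, sub-Nyquist sampling, multiple measurement vectors, large sieve.**

## I. Introduction

Wide-band spectrum sensing must handle many transmissions whose carriers are unknown. The hardware cost of a receiver depends on its total sampling rate and on its number of analog-to-digital converters. The first cost is well understood. Stable sampling requires the occupied bandwidth when the support is known [1], and twice that amount when it is unknown [2].

The multi-coset sampler (MCS) attains the blind bound with $2N$ channels for $N$ bands of equal width [2]; see also [3], [4]. Column-partitioning [5] and the boundary multiple measurement vectors (bMMV) model of Xiao, Wang and Lin [6] aim to bring practical recovery close to this bound. The latter paper also asks about bands of different widths. These methods improve the decoder, but all channels still share one rate. As we recall in Theorem 2, no decoder can then work for all signals below the Nyquist rate with fewer than $2N$ channels.

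Channels with different rates were proposed in [7], [8]. The synchronous scheme of Fleyer *et al.* [8] is the closest to ours. It uses integer multiples of a common frequency, and its recovery performance with three channels is established by simulation. Worst-case guarantees based on prime rates use a number of channels that grows at least linearly with the sparsity [9], [10]. A constant number of aliasing stages suffices for random discrete supports [11]. To our knowledge, no earlier uniform sampler, with or without time-invariant filters, is proved to recover *every* $N$-band signal near the minimum rate with $o(N)$ channels.

In this paper, we show that polylogarithmically many channels suffice when the occupancy is fixed and $N$ is large. The bands may have different, unknown widths. There are two main ideas.

- **Lower bounds:** About $\ln N/\ln\ln N$ arbitrary rates always have a common approximate resonance, which a spectrum with $N$ bands can exploit. Such a spectrum aliases heavily in all these channels at once.
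- **Constructions:** For suitable random rates, no resonance involves asymptotically more channels than this. The large sieve then shows that every support fills most of the aliasing classes available to it. Generic filters, or generic delays combined with a peeling argument, turn this count into invertibility.

We obtain i) the order of the optimal trade-off between rate and channels for filter banks, with a sharp threshold, ii) a delay-only sampler within a factor $O(\ln N)$ of this trade-off, and iii) the channel count at the minimum rate itself. The lower bounds concern time-invariant front ends. They do not apply to the modulated wideband converter, which can merge channels by high-rate mixing [12].

## II. Preliminaries

We write $\mathrm e(t)=e^{\mathrm j2\pi t}$ and $[L]=\{0,\dots,L-1\}$. The distance from $t$ to $\mathbb Z$ is $\|t\|$, and $|S|$ denotes measure or cardinality. For a matrix $\mathbf A$, $\mathbf A_X$ consists of the columns indexed by $X$.

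We normalize the Nyquist rate to $1$. Let $\mathcal M$ be the class of complex $x\in L^2(\mathbb R)$ whose spectrum $\hat x$ is supported on at most $N$ intervals in $[0,1)$ of total length at most $\rho/2$, where $0<\rho<1$. Thus $\rho/2$ is the occupancy and $\rho$ is the minimum blind rate. Let $\mathcal M_B\subset\mathcal M$ be the subclass in which each interval has length at most $B=\rho/(2N)$. This is the model of [6].

A $p$-channel *filter-bank sampler* has real rates $f_i>0$ and bounded measurable frequency responses $H_i$. Its outputs are

$$y_i[n]=\int H_i(\xi)\hat x(\xi)\,\mathrm e(n\xi/f_i)\,d\xi,\qquad n\in\mathbb Z, \tag{1}$$

and its total rate is $R=\sum_i f_i$. It is *delay-only* if $H_i(\xi)=\mathrm e(\tau_i\xi)$ with $\tau_i$ real, so that $y_i[n]=x(\tau_i+n/f_i)$. An MCS is a delay-only sampler with equal rates. By Parseval's identity,

$$\sum_n|y_i[n]|^2=f_i\int_0^{f_i}\Big|\sum_{m}(H_i\hat x)(v+mf_i)\Big|^2dv. \tag{2}$$

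**Definition 1.** *A sampler is stable on a class if there is $\alpha>0$ such that $\sum_{i,n}|y_i[n]-y_i'[n]|^2\ge\alpha\|x-x'\|_2^2$ for all $x,x'$ in the class.*

Let $R_{\rm f}(p)$ and $R_{\rm d}(p)$ be the infima of $R$ over stable filter-bank and delay-only samplers, respectively, with at most $p$ channels. We prove upper bounds for $\mathcal M$ and lower bounds for $\mathcal M_B$, so Theorems 1 and 2 hold for either class. A single Nyquist channel gives $R_{\rm f}(p)\le R_{\rm d}(p)\le1$.

Besides Hall's marriage theorem, we use three classical facts.

- **Large sieve [13].** If $X\subset[L]$ and the points $t_j$ are $w$-separated modulo $1$, then $\sum_j|\sum_{\xi\in X}\mathrm e(\xi t_j)|^2\le(L+1/w)|X|$.
- **Fundamental lemma of the sieve [14].** If $Z\to\infty$ and $\ln H/\ln Z\to\infty$, then every interval of length $H$ contains at least $cH/\ln Z$ integers with no prime factor $\le Z$. Here $c>0$ is absolute.
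- **Dirichlet's theorem [15].** For real $f_1,\dots,f_k$ and an integer $T\ge2$, some integer $1\le t\le T$ satisfies $\|tf_i\|\le T^{-1/k}$ for all $i$.

## III. The Channel–Rate Trade-off

Put

$$p_0=\frac{\ln N}{\ln\ln N},\qquad \theta=\min\Big\{1,\frac{p_0}{p}\Big\}.$$

Our first theorem gives the order of the least excess rate of a filter bank.

**Theorem 1.** *Fix $\rho\in(0,1)$ and $K\ge1$. For all large $N$, uniformly over $1\le p\le(\ln N)^K$,*

$$\frac{\rho\ln(1/\rho)}{13K}\,\theta\ \le\ R_{\rm f}(p)-\rho\ \le\ (1+o(1))(1-\rho)\,\theta. \tag{3}$$

*Moreover, for each fixed integer $G\ge1$,*

$$R_{\rm f}(p)\ge\rho^{\,1-1/G}-o(1)\qquad\text{whenever }p\le Gp_0. \tag{4}$$

**Remark 1.** *The threshold $p_0$ is sharp, including its leading constant. By (4) with $G=1$, at most $p_0$ channels need a $1-o(1)$ fraction of the Nyquist rate. By (3), $(1+\varepsilon)p_0$ channels save a fixed fraction of it, for any fixed $\varepsilon>0$. At $p=\lfloor Gp_0\rfloor$, the lower and upper bounds tend to the geometric and arithmetic means of $\rho$ and $1$, with weights $1-1/G$ and $1/G$.*

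Removing the filters costs at most a factor of order $\ln N$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix $\rho\in(0,1)$ and $K\ge1$. For all large $N$ and $1\le p\le(\ln N)^K$,*

$$R_{\rm d}(p)\le\rho+\frac{C\ln^2N}{p\ln\ln N}. \tag{5}$$

*Conversely, for every $N$, a stable delay-only sampler with $R<1$ has $p>\log_2(2N)$. If its rates are all equal, then $p\ge2N$.*

The last sentence is the familiar restriction on MCS (cf. [2]), included for comparison. For fixed $\rho$ and small fixed $\varepsilon>0$, the rate $(1+\varepsilon)\rho$ therefore takes

- at least $2N$ channels with an MCS;
- $O(p_0\ln N/\varepsilon)$ channels with different rates and delays only;
- $\Theta(p_0/\varepsilon)$ channels with different rates and filters.

The implied constants depend on $\rho$. This saving disappears at $\varepsilon=0$.

**Theorem 3.** *i) Let $\rho\le1/2$. A filter-bank sampler that is stable on $\mathcal M_B$ with $R=\rho$ has $p\ge2N$.*

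*ii) Let $B_1,\dots,B_N$ be known and commensurate, and consider signals whose $j$th band in $[0,1)$ has width at most $B_j$. For almost all delays, the $2N$ delay-only channels with rates $B_1,B_1,\dots,B_N,B_N$ are stable on this class. Their total rate is exactly $2\sum_jB_j$.*

## IV. The Lower Bounds

Let $S\bmod f\subset[0,f)$ denote the image of $S$ under reduction modulo $f$. We begin with a refinement of Landau's condition. Its proof is the standard comparison of dimensions by a trace, going back to Murray and von Neumann.

**Lemma 1.** *Suppose a filter-bank sampler is stable on $\mathcal M_B$. Let $S\subset[0,1)$ be a finite union of intervals that can be covered by $2N$ intervals of length $B$. Then*

$$|S|\le\sum_{i=1}^p|S\bmod f_i|. \tag{6}$$

*Proof:* Every signal with spectrum in $S$ is a difference of two members of $\mathcal M_B$. Choose shifts $d_i$ that make the sets $d_i+(S\bmod f_i)$ disjoint, and call their union $Y$. Define $V:L^2(S)\to L^2(Y)$ by

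$$(Vu)(d_i+v)=\sqrt{f_i}\sum_m(H_iu)(v+mf_i).$$

By (2) and stability, $V$ is bounded below. Extend $V$ by zero to $L^2(\mathbb R)$ and rescale it. Then $\beta P_S\preceq V^*V\preceq P_S$ for some $\beta\in(0,1]$, where $P_S$ is multiplication by $1_S$.

The operators $V$, $P_S$ and $P_Y$ belong to the $*$-algebra of finite sums

$$(Uu)(\xi)=\sum_\gamma a_\gamma(\xi)u(\xi+\gamma),$$

where each $a_\gamma$ is bounded and has bounded support. Put $\operatorname{tr}U=\int a_0$. A change of variables gives $\operatorname{tr}(UU')=\operatorname{tr}(U'U)$. If $U\succeq0$, testing on indicators of sets of small diameter gives $a_0\ge0$ almost everywhere. Thus the trace is monotone.

Let $q(t)=1-(1-t)^n$. Since $q(0)=0$,

$$q(\beta)|S|\le\operatorname{tr}q(V^*V)=\operatorname{tr}q(VV^*)\le|Y|.$$

Letting $n\to\infty$ proves (6). ∎

The next lemma constructs a spectrum that aliases in every channel.

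**Lemma 2.** *Let $G\ge1$ and $T\ge2$ be integers with $GT<N$, and put $\eta=\rho(1-GT/N)$. Every filter-bank sampler with at most $p$ channels that is stable on $\mathcal M_B$ satisfies*

$$R\ge\eta^{-1/G}\Big(\eta-2p\,T^{-1/\lceil p/G\rceil}\Big). \tag{7}$$

*Proof:* Split the channels into $G$ groups of size at most $\lceil p/G\rceil$, and put $\epsilon=T^{-1/\lceil p/G\rceil}$. For each group $g$, Dirichlet's theorem gives an integer $1\le t_g\le T$ with $\|t_gf_i\|\le\epsilon$ for all its channels. Let $\beta=\eta^{1/G}$ and

$$S=\bigcap_{g=1}^G\big\{\xi\in[0,1):\ t_g\xi\in\phi_g+[0,\beta)+\mathbb Z\big\}.$$

The measure $|S|$ is continuous in $(\phi_g)\in[0,1]^G$ and has mean $\beta^G=\eta$. We can therefore choose the phases so that $|S|=\eta$. The set $S$ consists of at most $GT+1$ intervals. Hence it is covered by at most $\eta/B+GT+1\le2N$ intervals of length $B$.

Take a channel $i$ in group $g$. Write $\xi\in S$ as $v+mf_i$, with $v\in[0,f_i)$ and $0\le m\le1/f_i$. Then, modulo $1$, $t_gv$ lies in a fixed interval of length $\beta+\epsilon/f_i$. As $v$ ranges over $[0,f_i)$, the variable $t_gv$ covers an interval whose length is within $\epsilon$ of an integer. Consequently,

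$$|S\bmod f_i|\le(\beta+\epsilon/f_i)f_i+\epsilon/t_g\le\beta f_i+2\epsilon .$$

Lemma 1 now gives $\eta\le\beta R+2p\epsilon$, which is (7). ∎

*Proof of the lower bounds in Theorem 1:* For (3), put $k=\lfloor p_0/(5K)\rfloor$, $G=\lceil p/k\rceil$ and $T=\lceil\sqrt N\rceil$. Then $T^{-1/\lceil p/G\rceil}\le(\ln N)^{-5K/2}$. The bracket in (7) is thus $\rho-o(1/p)$. Also, for large $N$,

$$\eta^{-1/G}\ge1+\frac{\ln(1/\rho)}{G},\qquad \frac1G\ge\frac12\min\Big\{1,\frac kp\Big\}\ge\frac{\theta}{12K}.$$

Since $\theta\ge1/p$, the left inequality in (3) follows.

For (4), take $T=\lfloor N/\ln N\rfloor$. Since $\lceil p/G\rceil\le p_0+1$, we have $T^{-1/\lceil p/G\rceil}\le(1+o(1))/\ln N$. The subtracted term in (7) is $O(1/\ln\ln N)$, and $\eta\to\rho$. ∎

*Proof of the converse in Theorem 2:* We use the usual product construction of an invisible signal, as in discrete tomography [16]. Let $\hat g=1_{[0,b)}$ with $b=\min\{B,1-R\}$. The nonzero signal

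$$g(t)\prod_{i=1}^p\big(1-\mathrm e(f_i(t-\tau_i))\big)$$

vanishes at every sampling time. Its spectrum lies in $[0,1)$ and is covered by $2^p$ intervals of length $b$. If the rates are equal, $p+1$ intervals suffice. Stability forces these numbers to exceed $2N$. ∎

*Proof of Theorem 3 i):* Suppose $f_1>B$, and put $m=\lceil f_1/(2B)\rceil$. Then $f_1/2\le mB<f_1$. The set $\{\xi\in[0,1):\xi\bmod f_1<mB\}$ has measure at least $mB/f_1\ge1/2\ge2NB$. Its initial part $S$ of measure $2NB$ is a union of $2N$ intervals of length $B$. Lemma 1 gives

$$\rho\le R-f_1+mB<R,$$

a contradiction. Hence every rate is at most $B$, and $p\ge2N$. ∎

## V. The Constructions

### A. Reduction to an MMV model

As in [8], we take $f_i=r_i\omega$ with positive integers $r_i$. Let $L\omega\ge1$. We use either delays, with $h_{i,\xi}=\zeta_i^\xi$ and $\zeta_i=\mathrm e(\omega\tau_i)$, or filters equal to constants $h_{i,\xi}$ on $[\xi\omega,(\xi+1)\omega)$. The sensing matrix has rows $(i,a)$ with $a\in[r_i]$, columns $\xi\in[L]$, and entries

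$$\mathbf A_{(i,a),\xi}=h_{i,\xi}\,1\{\xi\equiv a \bmod r_i\}. \tag{8}$$

For a difference $d=x-x'$, form the columns $\mathbf u(v)=(\hat d(v+\xi\omega))_{\xi\in[L]}$, $v\in[0,\omega)$. By (2), the sample energy of $d$ is at least

$$\big(\min_if_i\big)\int_0^\omega\|\mathbf A\mathbf u(v)\|_2^2\,dv.$$

For $x,x'\in\mathcal M$, almost every column has at most

$$s=\rho/\omega+2N \tag{9}$$

nonzero entries. There are finitely many possible supports $X$. Hence the sampler is stable once $\mathbf A_X$ has full column rank for each of them.

Let $\nu_i(X)$ be the number of residue classes modulo $r_i$ that meet $X$. To *peel* a set with channel $i$, delete the largest element from each of these classes. Call $X$ *peelable* if some sequence of distinct channels empties it. The sequence may depend on $X$; it is a device of the proof, and the sampler is fixed.

**Lemma 3.** *i) If $\sum_i\nu_i(X)\ge|X|$ whenever $|X|\le s$, then for almost all $(h_{i,\xi})$, every $\mathbf A_X$ with $|X|\le s$ has full column rank.*

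*ii) For almost all delays, $\mathbf A_X$ has full column rank for every peelable $X$.*

*Proof:* i) Hall's theorem matches $X$ to distinct rows with nonzero entries. Different nonzero entries of (8) are different variables. The corresponding minor is therefore a nonzero polynomial.

ii) Relabel the channels in their order of use. For each one, keep the rows of the classes that were occupied when it was used. This gives a square submatrix of $\mathbf A_X$.

A nonzero term of its determinant assigns to each row a distinct element of that row's class. The term equals $\pm\prod_i\zeta_i^{e_i}$, where $e_i$ is the sum of the elements assigned to channel $i$. The exponent $e_1$ is maximal only when each row of channel $1$ receives the largest element of its class. Subject to this, $e_2$ is maximal only for the second peeling step, and so on. Thus exactly one term has the lexicographically largest exponent vector. The determinant is a nonzero polynomial in $(\zeta_i)$, and so it vanishes only on a null subset of the torus.

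In both parts, only finitely many polynomials are involved. ∎

Part i) is the classical identity between generic rank and matching number. Part ii) is a leading-monomial argument, akin to the successive eliminations in [11], [17], but it does not require any class to be a singleton.

*Proof of Theorem 3 ii):* Write $B_j=b_j\omega$ with integers $b_j$. Almost every column support lies in $2N$ runs of consecutive integers, of lengths $b_1,b_1,\dots,b_N,b_N$. Assign to each run its own channel, with $r_i$ equal to its length. Process the runs in decreasing order of right endpoint. Each surviving element of the current run is then the largest survivor in its class, so peeling removes it. Lemma 3 ii) applies. ∎

### B. Choice of the rates

For the rest of the paper, set

$$\ell=\ln\ln N,\quad \delta=1/\ell,\quad Z=e^{\ell^2},\quad L=\lceil NZ^2\rceil,\quad \kappa=\big\lceil(1+\ell^{-1/2})p_0\big\rceil .$$

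Note that $(\ln N)^K\le Z$ for large $N$.

**Lemma 4.** *Let $N$ be large, $2\ell\le k\le Z$ and $\sqrt L\le Q\le L/k$. There are integers $r_1,\dots,r_k\in(Q,(1+\delta)Q]$ such that every nonempty $X\subset[L]$ satisfies*

$$\sum_{i=1}^k\Big(\frac{r_i}{\nu_i(X)}-1\Big)\le\kappa\Big(\frac{(1+\delta)L}{|X|}-1\Big). \tag{10}$$

*Proof:* Choose the $r_i$ independently and uniformly from the integers in the stated range that have no prime factor $\le Z$. By the fundamental lemma, there are at least $cQ/\ell^3$ candidates. Put $w=\ell/L$, so that $1/r_i\ge w$.

*Step 1: few fractions lie close together.* Say that $r$ *hits* an interval $I$ if $a/r\in I$ for some $0<a<r$. Let $I$ have length $2w$. If a candidate $r$ hits $I$, then the reduced denominator $q$ of $a/r$ divides $r$ and satisfies $Z<q\le2Q$.

Distinct fractions with denominators in $(y,2y]$ are $1/(4y^2)$-separated, so at most $1+8wy^2$ of them lie in $I$. Each such denominator has at most $2Q/y$ multiples up to $2Q$. Summing over $y=2^jZ<2Q$, $j\ge0$, shows that at most $4Q/Z+64wQ^2$ candidates hit $I$. The expected number of channels that hit $I$ is therefore

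$$\mu=O\big(\ell^3(k/Z+wkQ)\big)=O(\ell^4).$$

The probability that at least $\kappa$ channels hit $I$ is at most

$$(e\mu/\kappa)^\kappa\le\exp\big(-\kappa(\ell-O(\ln\ell))\big)\le N^{-1-\ell^{-1/2}/2}<1/L .$$

Take a union bound over the at most $L$ intervals $[jw,(j+2)w)$ with $0\le jw<1$. We obtain rates for which every half-open interval of length $w$ contains at most $\kappa$ of the fractions $a/r_i$, $0<a<r_i$, counted with multiplicity. Here we used that each channel contributes at most one fraction to such an interval.

*Step 2: apply the large sieve.* Sort these fractions, and split them into $\kappa$ families by their index modulo $\kappa$. All of them lie in $[w,1-w]$. Thus each family, together with the point $0$, is $w$-separated modulo $1$. For $F(t)=\sum_{\xi\in X}\mathrm e(\xi t)$, we have $F(0)=|X|$, and the large sieve yields

$$\sum_{i=1}^k\sum_{a=1}^{r_i-1}|F(a/r_i)|^2\le\kappa\big((1+\delta)L|X|-|X|^2\big).$$

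If $n_b$ counts the elements of $X$ in class $b$ modulo $r_i$, then

$$\sum_{a=0}^{r_i-1}|F(a/r_i)|^2=r_i\sum_bn_b^2\ge\frac{r_i|X|^2}{\nu_i(X)}.$$

Subtract the term $a=0$, sum over $i$, and divide by $|X|^2$ to get (10). ∎

### C. Sampling with filters

*Proof of the upper bound in Theorem 1:* Put

$$\gamma=\frac{(1+\delta)\kappa}{p},\qquad R=\rho+\gamma\big((1+\delta)^2-\rho\big)+\frac{4N}{L}.$$

Then $R-\rho=(1+o(1))(1-\rho)p_0/p$. It suffices to prove $R_{\rm f}(p)\le R$, and we may assume $R<1$. In that case $\gamma<1$ and $p>\kappa>2\ell$.

Apply Lemma 4 with $k=p$ and $Q=RL/((1+\delta)p)$. Let $\sigma=\sum_ir_i$ and $\omega=R/\sigma$. The total rate is $R$, and

$$1\le L\omega\le1+\delta,\qquad \max_i r_i\le(1+\delta)\sigma/p .$$

Let $1\le m=|X|\le s$. By (9), $m\omega\le\rho+4N/L$. Therefore

$$\omega\big((1-\gamma)m+\gamma(1+\delta)L\big)\le R=\omega\sigma .$$

All summands in (10) are nonnegative, so

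$$\sum_i\frac{r_i^2}{\nu_i(X)}=\sigma+\sum_ir_i\Big(\frac{r_i}{\nu_i(X)}-1\Big)\le\frac\sigma m\big((1-\gamma)m+\gamma(1+\delta)L\big)\le\frac{\sigma^2}{m}.$$

The Cauchy–Schwarz inequality gives $\sum_i\nu_i(X)\ge m$. Lemma 3 i) completes the proof. ∎

### D. Sampling with delays only

*Proof of (5):* We may assume $p\ge C_0\kappa\ln N$ for a large absolute constant $C_0$, since otherwise (5) follows from $R_{\rm d}(p)\le1$. Take $\omega=1/L$, and put $\Delta=2\kappa L$ and $s_0=\rho L+2N$.

We build several banks of channels, each by Lemma 4. By (10), for every nonempty $X$, any $u$ channels of one bank include a channel with

$$r_i-\nu_i(X)\le\nu_i(X)\,\frac{\Delta}{u|X|}. \tag{11}$$

We show that every set of size at most $s_0$ is peelable.

*Step 1: shrink the support with little wasted rate.* Put

$$J=\lceil4\ln p\rceil,\qquad k=\Big\lfloor\frac p{2J}\Big\rfloor,\qquad E=\frac{\Delta(1+\ln k)}k .$$

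Since $\ln p\le K\ell$, we have $JE=O(\Delta\ln^3p/p)=o(\Delta\ln N/p)=o(L)$.

For $j=1,\dots,J$, bank $j$ has $k$ channels chosen with $Q_j=s_{j-1}/(4k)$. The sum $\sigma_j$ of its integers $r_i$ lies in $(s_{j-1}/4,s_{j-1}/2]$. Define

$$s_j=s_{j-1}-\sigma_j+E .$$

Then $E\le s_j\le(3/4)^js_0+4E\le4L$. In particular, $\sqrt L\le Q_j\le L/k$ and $2\ell\le k\le Z$ for large $N$, as Lemma 4 requires. Also $s_J\le2L/p+4E$.

Bank $j$ peels any set of size at most $s_{j-1}$ down to size at most $s_j$. Indeed, we may stop if the size ever falls to $s_{j-1}/2\le s_j$ or below. Otherwise, when $u$ channels remain unused, (11) supplies one with

$$r_i-\nu_i\le2Q_j\cdot\frac{2\Delta}{us_{j-1}}=\frac{\Delta}{uk}.$$

Summing over $u=k,\dots,1$, the bank removes at least $\sigma_j-E$ elements, as claimed.

*Step 2: remove the remainder.* Put

$$k'=\lfloor p/4\rfloor,\qquad D=s_J+\frac{\Delta(1+\ln L)}{k'}=O\Big(\frac{\Delta\ln N}{p}\Big).$$

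The last bank has $2k'$ channels chosen with $Q=D/k'$. For large $C_0$ we have $2D\le L$, so Lemma 4 applies again.

Start from a set of size at most $s_J$, and suppose that $k'$ peeling steps are performed on nonempty sets. At each step at least $k'$ channels are unused. If the current size is $m$, (11) lets us remove $\nu$ elements with a channel satisfying $r\le\nu+(\Delta/k')\,\nu/m$. Since $\nu/m\le\sum_{n=m-\nu+1}^m1/n$, summing over the steps gives

$$D=k'Q<\sum r\le s_J+\frac{\Delta}{k'}(1+\ln L)=D .$$

This is impossible, so the set is emptied in fewer than $k'$ steps.

*Step 3: count.* We used $Jk+2k'\le p$ channels. The sum of all $r_i$ is at most

$$\sum_j\sigma_j+4D=s_0-s_J+JE+4D\le\rho L+O\Big(\frac{\kappa L\ln N}{p}\Big),$$

with an absolute implied constant. Multiplying by $\omega=1/L$ gives the rate in (5). Stability follows from (9) and Lemma 3 ii). ∎

## VI. Conclusion

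At occupancy at most $1/4$, the $2N$ channels of an MCS are optimal at the minimum rate itself. At fixed occupancy and large $N$, any fixed relative excess allows polylogarithmically many channels instead. For filter banks, we have found the sharp threshold $\ln N/\ln\ln N$ for sub-Nyquist operation, and the order of the excess rate for every polylogarithmic number of channels.

Three questions remain open. Firstly, for delay-only samplers our bounds leave a gap between $\log_2N$ and $\ln^2N/\ln\ln N$. Secondly, we do not know the limiting rate between the two means in Remark 1. Thirdly, the proofs give positive stability constants without estimating them, and they give no efficient decoder. It would be useful to know whether side-information pursuits such as that of [6] can be adapted to the sparse matrices (8).
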